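# Exact asymptotics of the best ⋆-polynomial approximation for Hermitian non-autonomous linear ODEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a nonconstant solution of a linear ODE with a bounded, measurable, Hermitian coefficient, and let $e_n$ be the error of its best $L_2$ approximation by ⋆-polynomials of degree less than $n$. We prove that $(n!\,e_n)^{1/n}$ converges to one quarter of the length of an interval determined by the coefficient and the initial vector. No commutativity is assumed. If the coefficient is analytic and its distinct eigencurves do not meet, then $e_n\sim Cn^{-\kappa}R^n/n!$, and we compute $R$, $\kappa$ and $C$. For nondegenerate crossings of the extreme eigencurves and generic initial vectors, we compute the rate. These laws also hold for GMRES applied to the undiscretized ⋆-linear system.

**Key words.** Non-autonomous linear ODEs, ⋆-product, polynomial approximation, GMRES, Szegő asymptotics

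**AMS subject classifications.** 34A30, 41A25, 65F10, 65L05

## 1. Introduction

The ⋆-product rewrites a linear ODE with time-dependent coefficients as a linear system over an algebra of bivariate distributions [3, 19]. This point of view has led to symbolic algorithms [4] and spectral solvers [16]. To understand Krylov subspace methods for such systems, one must know how well the solution can be approximated by polynomials in the ⋆-sense.

Let $\tilde A(t)\in\mathbb C^{N\times N}$ be Hermitian, measurable and bounded on $\mathcal I=[a,b]$. For a unit vector $\tilde v$ and a complex number $\zeta$, consider
$$
\tilde u_\zeta'(t)=\zeta\tilde A(t)\tilde u_\zeta(t),\qquad \tilde u_\zeta(a)=\tilde v,\qquad t\in\mathcal I. \tag{1.1}
$$
Imaginary values of $\zeta$ give the Schrödinger equation. We exclude throughout the trivial case in which $\tilde A(t)\tilde v=0$ almost everywhere.

Pozza [15] formulated the best ⋆-polynomial approximation problem for analytic $\tilde A$ and $\zeta=1$. He bounded the error when the ⋆-eigenvalues commute with their ⋆-eigenvectors, and proposed finding finer estimates from the behavior of the eigencurves. Further upper bounds for constant matrices appear in [17]. Polynomial acceleration of autonomous Picard–Lindelöf iterations is studied in [9, 13], and [14] relates superlinear convergence to the growth of the resolvent. To our knowledge, the actual rate of convergence has not been determined for noncommuting coefficients.

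Here we determine that rate for every problem (1.1). In the generic analytic case, we determine the error itself up to a factor $1+o(1)$. Table 1.1 lists the results.

*Table 1.1. Hypotheses and conclusions.*

| Hypotheses | What is determined | Theorem |
|---|---|---|
| $\tilde A$ bounded and measurable | the rate, in terms of an interval $\Sigma$ | 2.1 |
| $\tilde A$ analytic, distinct eigencurves never meet | $\Sigma$, the leading term of the error, and the convergence curve for large imaginary $\zeta$ | 2.2 |
| $\tilde A$ analytic, nondegenerate extreme crossings, generic $\tilde v$ | $\Sigma$ | 2.3 |

The main difficulty is the lower bound, since no spectral theorem is available. We obtain it from the zeros of an entire function, selected according to a constrained equilibrium distribution of the kind used in [1, 18]. The analytic case uses the classical Birkhoff–Langer expansion [2]. Our representation of the solution is related to the transformation operators of Lunyov and Malamud [10] and to the analyticity of fundamental solutions of hyperbolic systems [12]. It leads to a Sobolev version of Szegő's extremal problem [20]. Unlike in [11], the highest derivative may be measured on only part of the interval.

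Section 2 fixes the notation and states the results. Section 3 expresses the ⋆-norm through the eigencurves. Section 4 proves the main theorems, and Section 5 concludes.

## 2. Basics and main results

The ⋆-product is $(f\star g)(t,s)=\int_{\mathcal I}f(t,t')g(t',s)\,dt'$. Let $\Theta$ be the Heaviside function and set $A(t,s)=\tilde A(t)\Theta(t-s)$. In terms of the ⋆-resolvent $R^\star(\zeta A)=\sum_k\zeta^kA^{\star k}$, the solution is $\tilde u_\zeta(t)=(\Theta\star R^\star(\zeta A))(t,a)\tilde v$; see [3].

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of $\mathcal H=L_2(\mathcal I;\mathbb C^N)$. The letters $c,C$ denote positive constants that may change between occurrences. Define the compact operator
$$
(Vy)(t)=\int_a^t\tilde A(s)y(s)\,ds,\qquad y\in\mathcal H .
$$
Then $v_k:=V^k\tilde v=(\Theta\star A^{\star k})(\cdot,a)\tilde v$, and $\tilde u_z=(I-zV)^{-1}\tilde v=\sum_kz^kv_k$ for all $z\in\mathbb C$.

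A ⋆-polynomial is a linear combination of the $A^{\star k}$ with complex coefficients. The best approximation of degree less than $n$ therefore has error
$$
e_n(\zeta)=\operatorname{dist}(\tilde u_\zeta,\mathcal K_n),\qquad \mathcal K_n=\operatorname{span}\{v_0,\dots,v_{n-1}\}.
$$
The GMRES iterate $y_n$ minimizes $\|\tilde v-(I-\zeta V)y\|$ over $y\in\mathcal K_n$. This is GMRES for the ⋆-linear system in the ⋆-norm of [15], taken at $s=a$.

We define the *⋆-spectral interval* $\Sigma=[\alpha,\beta]$ of the pair $(\tilde A,\tilde v)$ by
$$
\beta=\limsup_{r\to+\infty}\frac{\log\|\tilde u_r\|}{r},\qquad
\alpha=-\limsup_{r\to+\infty}\frac{\log\|\tilde u_{-r}\|}{r}.
$$
Every solution of $y'=z\tilde Ay$ satisfies $(|y|^2)'=2\operatorname{Re}z\;y^H\tilde Ay$. Hence the propagator $U_z(t,s)$ and its inverse have norm at most $e^{C|\operatorname{Re}z|(t-s)}$. The same identity gives
$$
\min_{t\in\mathcal I}\int_a^t\tilde\lambda_{\min}\le\alpha\le0\le\beta\le\max_{t\in\mathcal I}\int_a^t\tilde\lambda_{\max}, \tag{2.1}
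$$
where $\tilde\lambda_{\min}$ and $\tilde\lambda_{\max}$ are the extreme eigenvalues of $\tilde A$. Since $(I-zV)^{-1}y=y+z\int_a^tU_z(t,s)\tilde A(s)y(s)\,ds$, there is also a constant $M$ such that
$$
\|(I-zV)^{-1}\|\le 1+M|z|e^{M|\operatorname{Re}z|}. \tag{2.2}
$$

**Theorem 2.1 (Exact rate).** *Let $\tilde A$ be Hermitian, bounded and measurable, and fix $\zeta\ne0$. Then $\alpha<\beta$ and*
$$
\lim_{n\to\infty}\big(n!\,e_n(\zeta)\big)^{1/n}=|\zeta|\,\frac{\beta-\alpha}{4}.
$$
*The error norm and the residual norm of the GMRES iterate $y_n$ both equal $(1+o(1))e_n(\zeta)$.*

We say that an analytic $\tilde A$ has *separated eigencurves* if
$$
\tilde A(t)=\sum_j\tilde\lambda_j(t)P_j(t),\qquad \tilde\lambda_1(t)>\tilde\lambda_2(t)>\cdots\quad\text{for all }t\in\mathcal I,
$$
with analytic spectral projectors $P_j$ of any rank. This is the generic case, because Hermitian matrices with a multiple eigenvalue have codimension three. Put
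$$
L_j(t)=\int_a^t\tilde\lambda_j,\qquad \Sigma_j=L_j(\mathcal I).
$$
Starting from $\phi_{j,-1}=0$, define vector functions $\phi_{j,k}$, $k\ge0$, by
$$
(\tilde A-\tilde\lambda_j)\phi_{j,k}=\phi_{j,k-1}',\qquad P_j\phi_{j,k}'=0,\qquad \sum_j\phi_{j,k}(a)=\delta_{k0}\tilde v. \tag{2.3}
$$
Lemma 3.1 shows that they are uniquely determined.

The index $j$ is *active* if some $\phi_{j,k}$ is not identically zero. The least such $k$ is its *order* $\sigma_j$. By (2.3), $\phi_{j,\sigma_j}$ lies in the range of $P_j$ and has constant length $c_j>0$. In particular, $\sigma_j=0$ and $c_j=|P_j(a)\tilde v|$ whenever $P_j(a)\tilde v\neq0$.

With $(Jf)(x)=\int_0^xf$, define for scalar functions $f$
$$
\|f\|_\circ^2=\sum_{j\text{ active}}c_j^2\int_{\mathcal I}\big|(J^{\sigma_j}f)(L_j(t))\big|^2dt .
$$
For all but finitely many $x$ in the union of the active $\Sigma_j$, we can set
$$
\sigma(x)=\min\{\sigma_j:x\in\Sigma_j\},\qquad
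\rho_j(x)=\sum_{t:\,L_j(t)=x}\frac{c_j^2}{|\tilde\lambda_j(t)|},\qquad
\rho(x)=\sum_{j:\,\sigma_j=\sigma(x)}\rho_j(x).
$$
Finally, let $\gamma=(\alpha+\beta)/2$, $\tau=(\beta-\alpha)/2$ and $h(x)=\sqrt{(x-\alpha)(\beta-x)}$.

**Theorem 2.2 (Exact error).** *Let $\tilde A$ be analytic with separated eigencurves. Then $\Sigma$ is the union of the active $\Sigma_j$, and the following statements hold as $n\to\infty$.*

*(i) Uniformly in $\zeta\in\mathbb C$,*
$$
e_n(\zeta)=(1+o(1))\min_{\deg p<n}\|e^{\zeta x}-p\|_\circ .
$$

*(ii) For fixed $\zeta\neq0$,*
$$
e_n(\zeta)\sim C_*\,|e^{\zeta\gamma}|\;n^{-\kappa}\,\frac{(|\zeta|\tau/2)^n}{n!},
$$
*where*
$$
\kappa=\frac1\pi\int_\Sigma\sigma\,\frac{dx}{h},\qquad
C_*=\sqrt{2\pi}\,\exp\left(\frac1{2\pi}\int_\Sigma\log\big(\rho\,h^{2\sigma+1}\big)\frac{dx}{h}\right).
$$

*(iii) If $\omega$ is real and $n/|\omega|\to\nu\in(0,\infty)$, then*
$$
e_n(\mathrm i\omega)^2\longrightarrow\sum_{j:\,\sigma_j=0}\int_{\{h>\nu\}}\rho_j(x)\,dx .
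$$

Any analytic Hermitian $\tilde A$ has analytic eigencurves $\tilde\lambda_1,\dots,\tilde\lambda_N$ and analytic orthonormal eigenvectors $\tilde q_1,\dots,\tilde q_N$, even when the curves cross [7, Chapter II, Section 6].

**Theorem 2.3 (Crossings).** *Let $\tilde A$ be analytic, and assume that:*

1. *$\tilde\lambda_{\max}(t)$ is simple at $t=a$ and at all but finitely many $t$;*
2. *$\tilde v$ is not orthogonal to the eigenvector of $\tilde\lambda_{\max}(a)$;*
3. *at each $t_0$ where $\tilde\lambda_{\max}$ passes from a curve $\tilde\lambda_i$ to another curve $\tilde\lambda_j$, it is exactly double and $\tilde q_j(t_0)^H\tilde q_i'(t_0)\ne0$.*

*Then $\beta=\max_t\int_a^t\tilde\lambda_{\max}$. The same assumptions on $\tilde\lambda_{\min}$ give $\alpha=\min_t\int_a^t\tilde\lambda_{\min}$.*

**Remark 2.4.** If all the $P_j(a)\tilde v$ are nonzero, then $\kappa=0$, and Theorem 2.2(i) reduces the problem to that of a diagonal system. In this case the limit in (iii) vanishes exactly when $\nu\ge\tau$, which parallels the known threshold for constant Hamiltonians [6].

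Two examples show what a diagonal system misses. Let
$$
H_\varepsilon(t)=\begin{pmatrix}\cos\varepsilon t&\sin\varepsilon t\\ \sin\varepsilon t&-\cos\varepsilon t\end{pmatrix},\qquad\varepsilon\in\mathbb R.
$$

First take $\tilde A=\lambda I+H_\varepsilon$ on $[0,1]$, with $-1<\lambda<1$, $\varepsilon\neq0$ and $\tilde v=(1,0)^T$. Then (2.3) gives $\sigma_1=0$, $\sigma_2=1$ and $c_2=|\varepsilon|/4$. Hence $\Sigma=[\lambda-1,\lambda+1]$ and $\kappa=\pi^{-1}\arccos\lambda$. Every exponent in $(0,1)$ thus occurs for $2\times2$ systems.

Next take $\tilde A=tH_\varepsilon$ on $[-1,1]$, with $\tilde v$ not an eigenvector of $\tilde A(-1)$. The eigencurves are $\pm t$ for every $\varepsilon$. For $\varepsilon=0$ one has $\Sigma=[-\frac12,\frac12]$, whereas Theorem 2.3 gives $\Sigma=[-1,1]$ for every $\varepsilon\ne0$. Without its commutation hypothesis, the ⋆-eigenvalue bound of [15, Theorem 4.1] would therefore fail by a factor $2^{n+o(n)}$.

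All three theorems rest on a functional calculus supported on $\Sigma$. To construct it, we use the Paley–Wiener theorem [8] in the following form. An entire function $\Phi\not\equiv0$ of exponential type that is square integrable on $\mathrm i\mathbb R$ equals $\int e^{zx}K(x)\,dx$ for a compactly supported $K\in L_2$. Moreover,
$$
\max\,(\pm\operatorname{supp}K)=\limsup_{r\to+\infty}r^{-1}\log\|\Phi(\pm r)\| .
$$
For functions with values in a Hilbert space, this follows by taking coordinates.

**Lemma 2.5.** *We have $\alpha<\beta$. There is $K\in L_2(\Sigma;\mathcal H)$, whose support contains each nonzero endpoint of $\Sigma$, such that the operator*
$$
Wf=f(0)\tilde v+\int_\Sigma f'(x)K(x)\,dx,\qquad f\in C^1(\Sigma),
$$
*satisfies $We^{zx}=\tilde u_z$, $W(x^k/k!)=v_k$ and $WJ=VW$. In particular,*
$$
e_n(\zeta)=\min_{\deg p<n}\|W(e^{\zeta x}-p)\|.
$$

*Proof.* Since $\|\tilde u_z\|$ is constant on $\mathrm i\mathbb R$, the Paley–Wiener theorem applies to $\Phi(z)=(\tilde u_z-\tilde v)/z$. The assertions about the support follow from the definition of $\Sigma$ and from $0\in\Sigma$. As $\Phi(0)=v_1\neq0$, the interval has positive length.

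By construction, $We^{zx}=\tilde u_z$. Comparing Taylor coefficients gives $W(x^k/k!)=v_k$. Thus $WJ=VW$ on polynomials, and on $C^1(\Sigma)$ by density. ∎

The lemma shows that $z\mapsto\tilde u_z$ has exponential type $\max(\beta,-\alpha)$. This number therefore equals $\limsup(n!\|v_n\|)^{1/n}$, the rate of the Dyson series. By Theorem 2.1, the best approximation always improves that rate by a factor between $2$ and $4$.

## 3. Eigencurves and the ⋆-norm

In this section, $\tilde A$ is analytic with separated eigencurves.

**Lemma 3.1.** *The recursion (2.3) has a unique solution, and $|\phi_{j,k}|+|\phi_{j,k}'|\le C^{k+1}k!$ on $\mathcal I$.*

*Proof.* Let $R_j=\sum_{i\ne j}(\tilde\lambda_i-\tilde\lambda_j)^{-1}P_i$. Since $P_j\phi'_{j,k-1}=0$, the first equation in (2.3) means that $\phi_{j,k}=\psi_j+R_j\phi'_{j,k-1}$ with $P_j\psi_j=\psi_j$. The other two become
$$
\psi_j'=P_j'\big(\psi_j+R_j\phi_{j,k-1}'\big),\qquad
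\psi_j(a)=P_j(a)\Big(\delta_{k0}\tilde v-\sum_iR_i(a)\phi_{i,k-1}'(a)\Big).
$$
This linear problem has a unique solution. It stays in the range of $P_j$, because $y=(I-P_j)\psi_j$ satisfies $y'=-P_j'y$ and $y(a)=0$.

The coefficients extend holomorphically to the convex sets $\mathcal I_\varepsilon=\{t\in\mathbb C:\operatorname{dist}(t,\mathcal I)\le\varepsilon\}$ for $\varepsilon\le\varepsilon_0$. For $k\geq1$, Gronwall's inequality along segments gives
$$
\max_j\sup_{\mathcal I_\varepsilon}|\phi_{j,k}|\le C\max_j\sup_{\mathcal I_\varepsilon}|\phi_{j,k-1}'|,
$$
with $C$ independent of $k$ and $\varepsilon$. Alternate this inequality with Cauchy's estimate, reducing $\varepsilon$ by $\varepsilon_0/(k+1)$ each time. The resulting bound is $(C(k+1))^{k+1}$, which proves the claim. ∎

**Lemma 3.2.** *The interval $\Sigma$ is the union of the active $\Sigma_j$. For each $m\ge0$ there is $K_m\in L_2(\mathcal I\times\Sigma;\mathbb C^N)$ such that every smooth $g$ satisfies*
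$$
W(g^{(m)})=\sum_j\sum_{k=0}^mg^{(m-k)}(L_j)\,\phi_{j,k}+\int K_m(\cdot,x)g(x)\,dx. \tag{3.1}
$$

*Proof.* Let $\Sigma'$ denote the union. It is an interval because every $\Sigma_j$ contains $0$. Set
$$
\mathcal R_m(t,z)=z^m\tilde u_z(t)-\sum_j\sum_{k=0}^mz^{m-k}e^{zL_j(t)}\phi_{j,k}(t).
$$
By (2.3), $\mathcal R_m(a,z)=0$ and
$$
\partial_t\mathcal R_m=z\tilde A\mathcal R_m-\sum_je^{zL_j}\phi_{j,m}',\qquad
z\mathcal R_m=\mathcal R_{m+1}+\sum_je^{zL_j}\phi_{j,m+1}. \tag{3.2}
$$
For imaginary $z$ the propagator is unitary, so the first identity gives $|\mathcal R_m|\le C^{m+1}m!$. The second improves this to $C^{m+1}m!/(1+|z|)$. Consequently,
$$
\mathcal R_m(t,z)=\int e^{zx}K_m(t,x)\,dx,\qquad \|K_m(t,\cdot)\|_{L_2}\le C^{m+1}m!,
$$
where $K_m(t,\cdot)$ has compact support.

Away from the points $L_j(t)$ with $j$ active, the second identity in (3.2) gives $K_m=(-\partial_x)^mK_0$. The factorial bounds show that $K_0(t,\cdot)$ is real analytic there. Having compact support, it vanishes outside the convex hull of those points.

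Thus every $K_m(t,\cdot)$ is supported in $\Sigma'$, and the case $m=0$ gives $\Sigma\subset\Sigma'$. Formula (3.1) holds for exponentials by construction. It extends to polynomials by differentiation in $z$, and to smooth functions by density.

Suppose that $\Sigma\ne\Sigma'$. Among the active indices with $\Sigma_j\not\subset\Sigma$, choose one of least order, and call this order $m$. Take $\chi\in C_c^\infty(\mathbb R\setminus\Sigma)$ with $\chi(L_j)\not\equiv0$ for that index, and put $g=\chi e^{\mathrm i\omega x}$ in (3.1).

The left side vanishes, and the integral tends to zero in $\mathcal H$ as $\omega\to\infty$. The double sum reduces to $\sum_{\sigma_j=m}g(L_j)\phi_{j,m}$. Its terms are pointwise orthogonal, so its norm is a positive constant. This is a contradiction. ∎

Let $\bar\sigma=1+\max\sigma_j$, the maximum being over active indices. Since $L_j'$ is bounded,
$$
\|J^{\sigma_j}f\|_{L_2(\Sigma_j)}\le C\|f\|_\circ .
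$$
In particular, $\|\cdot\|_\circ$ is a norm on polynomials. Denote their completion by $X$. Since $0\in\Sigma_j$, the Arzelà–Ascoli theorem shows that
$$
J^k:X\to C(\Sigma_j)\quad(k>\sigma_j)\qquad\text{and}\qquad J^{\bar\sigma}:X\to C(\Sigma)\qquad\text{are compact.} \tag{3.3}
$$

**Theorem 3.3.** *The operator $W$ extends to an injective operator $X\to\mathcal H$ that is the sum of an isometry and a compact operator.*

*Proof.* Use (3.1) with $m=\bar\sigma$ and $g=J^{\bar\sigma}f$. It gives $W=W_0+W_1$, where
$$
W_0f=\sum_{j\text{ active}}(J^{\sigma_j}f)(L_j)\,\phi_{j,\sigma_j}.
$$
The vectors $\phi_{j,\sigma_j}(t)$ are orthogonal and have lengths $c_j$, so $W_0$ is an isometry. The remaining part $W_1$ is compact by (3.3).

Suppose that $f\in X$ and $Wf=0$, and let $g=J^{\bar\sigma}f\in C(\Sigma)$. By Lemma 2.5 and continuity, for every $k\ge0$,
$$
0=V^{\bar\sigma+k+2}Wf=\int_\Sigma(J^{k+1}g)K\,dx=\int_\Sigma\frac{y^k}{k!}\Psi(y)\,dy,
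$$
where
$$
\Psi(y)=\int_y^\beta g(x-y)K(x)\,dx\quad(y>0),\qquad
\Psi(y)=-\int_\alpha^yg(x-y)K(x)\,dx\quad(y<0).
$$
Hence $\Psi=0$.

Titchmarsh's convolution theorem [8] states that, for functions supported in $[0,\infty)$, the left endpoints of the supports add under convolution. If $\beta>0$, the convolution of $g|_{[0,\beta]}$ with $K(\beta-\cdot)$ vanishes on $(0,\beta)$, and $\beta\in\operatorname{supp}K$. Applying the theorem to the coordinates of $K$ gives $g=0$ on $[0,\beta]$. Likewise, $g=0$ on $[\alpha,0]$.

It follows that $J^kf=0$ on $\Sigma_j$ for $\sigma_j<k\le\bar\sigma$. Therefore $W_1f=0$, so $W_0f=0$ and $f=0$. ∎

## 4. Best approximation of the ⋆-resolvent

We need two further lemmas. The first says that a compact perturbation does not affect best approximation errors asymptotically.

**Lemma 4.1.** *Let $T$ be an injective operator between Hilbert spaces that is the sum of an isometry and a compact operator. Let $X_n$ be increasing finite-dimensional subspaces with dense union in its domain. If $p\in X_n$ minimizes $\|T(f-p)\|$, then both $\|T(f-p)\|$ and $\|f-p\|$ equal $(1+o(1))\operatorname{dist}(f,X_n)$, uniformly in $f$.*

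*Proof.* We have $T^*T=I+E$ with $E$ compact, so injectivity gives $\|Tf\|\ge c\|f\|$. The norm $\eta_n$ of the restriction of $E$ to $X_n^\perp$ tends to zero.

We may assume that $f\perp X_n$ and $\|f\|=1$. Then $|\,\|Tf\|^2-1|\le\eta_n$. Since $Tp$ is the projection of $Tf$ onto $TX_n$,
$$
c^2\|p\|^2\le\|Tp\|^2=\langle Tf,Tp\rangle=\langle Ef,p\rangle\le\eta_n\|p\|.
$$
Thus $\|p\|\le\eta_n/c^2$, and both claims follow. ∎

**Lemma 4.2.** *For each $\varepsilon>0$ there is a probability density $\varrho\le1/\pi$ on an interval $[-Y,Y]$ whose potential $\mathcal U(\xi)=\int\log|\xi-y|\varrho(y)\,dy$ satisfies*
$$
\mathcal U(x)\ge\log|x|-\varepsilon\quad(-Y\le x\le Y),\qquad \mathcal U(0)\le\log(2/e)+\varepsilon .
$$

*Proof.* Start with $\varrho_0(y)=\pi^{-1}\big(1-\sqrt{(1-y^{-2})_+}\big)$ on $\mathbb R$, and call its potential $\mathcal U_0$. The function
$$
\frac{1+\mathrm i\sqrt{\xi^2-1}}{\xi}-\mathrm i,\qquad \sqrt{\xi^2-1}\sim\xi,
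$$
is bounded and holomorphic in the upper half-plane. It equals $1/\xi+O(\xi^{-2})$ at infinity, and its imaginary part on $\mathbb R$ is $-\pi\varrho_0$. It is therefore the Cauchy transform of $\varrho_0$, and $\varrho_0$ has mass one.

Integrating its real part from infinity gives
$$
\mathcal U_0(x)=\log|x|+\int_{|x|}^\infty\sqrt{(1-y^2)_+}\,\frac{dy}{y}.
$$
Hence $\mathcal U_0(x)\ge\log|x|$ and $\mathcal U_0(0)=\log(2/e)$.

Now redistribute the mass outside $[-Y/2,Y/2]$ uniformly over $Y/2<|y|<Y$. The density changes by $O(y^{-2})$, and only where $|y|>Y/2$. The potential on $[-Y,Y]$ changes by $O(Y^{-1}\log Y)$, so a large $Y$ suffices. ∎

Below we write $x=\gamma+\tau\cos\theta$ and use the Chebyshev expansion
$$
e^{\zeta x}=a_0+2\sum_{k\ge1}a_k\cos k\theta,\qquad
a_k=e^{\zeta\gamma}I_k(\zeta\tau)\sim e^{\zeta\gamma}\frac{(\zeta\tau/2)^k}{k!}, \tag{4.1}
$$
where $I_k$ is the modified Bessel function.

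### 4.1. Proof of Theorem 2.1

The statement about GMRES is Lemma 4.1, applied to $I-\zeta V$ on the closure of $\bigcup_n\mathcal K_n$.

Lemma 2.5 gives $\|W(\cos k\theta)\|\le Ck^2$. Truncating (4.1), we obtain
$$
e_n(\zeta)\le Cn^2(|\zeta|\tau/2)^n/n!.
$$
For the lower bound, we construct a functional that annihilates $\mathcal K_n$ and has almost subexponential norm.

*Step 1: an entire function and its zeros.* There is $\varphi\in\mathcal H$ such that $F(z)=\langle\tilde u_z,\varphi\rangle$ satisfies $F(\zeta)\ne0$ and
$$
\limsup_{r\to+\infty}\frac{\log|F(r)|}r=\beta,\qquad
\limsup_{r\to+\infty}\frac{\log|F(-r)|}r=-\alpha. \tag{4.2}
$$
Indeed, for each integer $k\geq1$, the set of $\varphi$ with $|F(r)|\le ke^{(\beta-1/k)r}$ for all $r\ge0$ is closed. It has empty interior, since otherwise $\|\tilde u_r\|\le Ce^{(\beta-1/k)r}$. The same argument applies on the negative axis, and $F(\zeta)=0$ defines a hyperplane. Baire's theorem provides $\varphi$.

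The function $F$ has exponential type and is bounded on $\mathrm i\mathbb R$. For such a function satisfying (4.2), the Cartwright–Levinson theorem [8, Lecture 17] states the following. For every $\eta\in(0,\pi/2)$, each of the sectors $|\arg z\mp\pi/2|<\eta$ contains $\tau R/\pi+o(R)$ zeros of modulus at most $R$.

Letting $\eta$ decrease slowly with $|z|$, we can select zeros
$$
z_k=\mathrm i\pi k/\tau+o(|k|),\qquad k\in\mathbb Z,
$$
none of which is listed more often than its multiplicity.

Fix $\varepsilon>0$ and take $\varrho$ from Lemma 4.2. Choose $x_1<\dots<x_n$ in $[-Y,Y]$ with $\int_{-Y}^{x_j}\varrho=j/n$. Since $\varrho\le1/\pi$, the integers $k_j=\lfloor nx_j/\pi\rfloor$ are distinct. Put $\Pi(z)=\prod_{j=1}^n(z-z_{k_j})$. Then $F/\Pi$ is entire and
$$
\tau z_{k_j}/n=\mathrm ix_j+o(1)\qquad\text{uniformly in }j. \tag{4.3}
$$

*Step 2: the functional.* Let $\Gamma$ consist of the points at distance $\eta$ from $[-Y,Y]$. Since $\mathcal U$ is continuous, we can choose $\eta>0$ so that $M\eta/\tau\le\varepsilon$ and $|\xi|e^{-\mathcal U(\xi)}\le e^{2\varepsilon}$ on $\Gamma$. For large $n$, the contour $\Gamma_n=(\mathrm in/\tau)\Gamma$ encloses $\zeta$ and all zeros of $\Pi$. Define
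$$
\mathcal L(y)=\frac1{2\pi\mathrm i}\oint_{\Gamma_n}\big\langle(I-zV)^{-1}y,\varphi\big\rangle\frac{z^{n-1}}{\Pi(z)}\,dz .
$$

For $y=v_k$ with $k<n$, the inner product equals $z^{-k}(F-F_k)$, where $F_k$ is the Taylor polynomial of $F$ of degree less than $k$. The function $z^{n-1-k}F/\Pi$ is entire. The rational function $z^{n-1-k}F_k/\Pi$ is $O(z^{-2})$ and has no poles outside $\Gamma_n$. Both integrate to zero, so $\mathcal L$ vanishes on $\mathcal K_n$.

For $y=\tilde u_\zeta$, the resolvent identity shows that the inner product is
$$
\frac{zF(z)}{z-\zeta}-\frac{\zeta F(\zeta)}{z-\zeta}.
$$
The second term again gives a rational integrand of order $O(z^{-2})$. The first gives a single residue, at $\zeta$. Therefore
$$
\left|\frac{\zeta^nF(\zeta)}{\Pi(\zeta)}\right|=|\mathcal L(\tilde u_\zeta)|\le\|\mathcal L\|\,e_n(\zeta). \tag{4.4}
$$

*Step 3: the estimates.* For $z=\mathrm in\xi/\tau$, (4.3) gives $|z^n/\Pi(z)|^{1/n}\to|\xi|e^{-\mathcal U(\xi)}$ uniformly in $\xi\in\Gamma$. Since $|\operatorname{Re}z|\le n\eta/\tau$ on $\Gamma_n$, (2.2) yields $\|\mathcal L\|\le e^{3\varepsilon n+o(n)}$.

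For every $\eta'>0$ and all large $n$, we also have $|\Pi(\zeta)|\le(n/\tau)^n\prod_j(|x_j|+\eta')$. Letting $n\to\infty$ and then $\eta'\to0$ gives
$$
\limsup_{n\to\infty}\frac\tau n|\Pi(\zeta)|^{1/n}\le e^{\mathcal U(0)}\le2e^{\varepsilon-1}.
$$
By (4.4) and Stirling's formula, $\liminf(n!\,e_n(\zeta))^{1/n}\ge e^{-4\varepsilon}|\zeta|\tau/2$. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

### 4.2. Proof of Theorem 2.2

Lemma 3.2 identifies $\Sigma$. Part (i) follows from Lemma 2.5, Theorem 3.3 and Lemma 4.1. Steps 1–4 prove (ii), and Step 5 proves (iii).

*Step 1: a weighted problem.* Put $m=n+\bar\sigma$, $l_j=\bar\sigma-\sigma_j$, $l(x)=\bar\sigma-\sigma(x)$, and
$$
\mathcal N(g)^2=\sum_{j\text{ active}}c_j^2\int_{\mathcal I}|g^{(l_j)}(L_j(t))|^2dt .
$$
Superscripts denote derivatives in $x$. Call $g$ *admissible* if $g=e^{\zeta x}-q$ with $\deg q<m$ and $g$ vanishes to order at least $\bar\sigma$ at $0$. The admissible functions are exactly $\zeta^{\bar\sigma}J^{\bar\sigma}(e^{\zeta x}-p)$ with $\deg p<n$.

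For $\theta\in[0,\pi]$ we have $h=\tau\sin\theta$ and $\partial_\theta=-h\,\partial_x$. Define
$$
w_m=\rho h\,(m/h)^{2l},\qquad S_m=\exp\Big(\frac1{2\pi}\int_0^\pi\log w_m\,d\theta\Big).
$$
The mean of $\log h$ is $\log(\tau/2)$, so $\sqrt{2\pi}\,S_m=C_*m^{\bar\sigma-\kappa}(\tau/2)^{-\bar\sigma}$. By (i) and (4.1), it suffices to prove
$$
\min_{g\text{ admissible}}\mathcal N(g)\sim\sqrt{2\pi}\,S_m|a_m|. \tag{4.5}
$$

*Step 2: two regularized Szegő functions.* Let $Z\subset[0,\pi]$ be the finite set of angles corresponding to $\alpha$, $\beta$, $0$, and to the endpoint and critical values of the active $L_j$. Write $d=\operatorname{dist}(\theta,Z)$.

Off $Z$, the integer $l$ is locally constant, and $\rho$ is analytic and bounded below by a positive constant. On either side of a point of $Z$, the inverse branches of the nonconstant $L_j$ have convergent Puiseux expansions. Hence
$$
|\log w_1|\le C(1+|\log d|),\qquad |\partial_\theta^k\log w_1|\le C_kd^{-k}\quad(k\geq1),\qquad \rho_j\le Cd^{-2}. \tag{4.6}
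$$

Let $\epsilon=m^{-1/2}$. Take a cutoff $0\le\chi\le1$ that equals $0$ for $d\le2\epsilon$ and $1$ for $d\ge3\epsilon$, with $\partial_\theta^k\chi=O(\epsilon^{-k})$. Set
$$
\ell_\pm=\tfrac12\chi\log w_m\pm(1-\chi)B\log m .
$$
We fix $B>3\bar\sigma$ so large that $\ell_-\le\frac12\log w_m\le\ell_+$ for $d\ge\epsilon$.

These functions have smooth even periodic extensions $\ell_\pm=\sum_{k\ge0}\hat\ell^\pm_k\cos k\theta$, and $\hat\ell_0^\pm=\log S_m+O(\epsilon\log m)$. Define
$$
D_\pm=\exp\Big(\mp\sum_{k\ge1}\hat\ell_k^\pm e^{\mathrm ik\theta}\Big)=\sum_{k\ge0}b_k^\pm e^{\mathrm ik\theta}.
$$
The $b_k^\pm$ are real and $b_0^\pm=1$. Since $\ell_\pm=O(\log m)$, we have $b_k^\pm=O(\log^km)$ for each fixed $k$. From $|D_\pm|=\exp(\pm(\hat\ell_0^\pm-\ell_\pm))$ we get $m^{-C}\le|D_\pm|\le m^C$ and
$$
\begin{aligned}
&w_m|D_+|^2\le(1+o(1))S_m^2,\quad |D_-|^2/w_m\le(1+o(1))S_m^{-2} &&(d\ge\epsilon),\\
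&|D_\pm|=O(m^{-B}S_m^{\pm1}) &&(d\le2\epsilon).
\end{aligned} \tag{4.7}
$$

By (4.6), $\partial_\theta^k\ell_\pm=O(\epsilon^{-k}\log m)$. The conjugate function of a smooth periodic $\psi$ is bounded by $C(\|\psi\|_\infty\log(1/\epsilon)+\epsilon\|\psi'\|_\infty)$. Thus $\partial_\theta^k\log D_\pm=O(m^{k/2}\log^2m)$, and
$$
|\partial_\theta^kD_\pm|\le C_km^{2k/3}|D_\pm|. \tag{4.8}
$$
Write $e^{\mp\mathrm im\theta}D_\pm=|D_\pm|e^{\mathrm i\vartheta_\pm}$. For large $m$ we have $|\vartheta_\pm'|\ge m/2$ and $\vartheta_\pm''=O(m^{4/3})$. One integration by parts on each component of $[0,\pi]\setminus Z$ gives
$$
\int_0^\pi4\cos^2(\vartheta_\pm\pm l\pi/2)\,d\theta\to2\pi. \tag{4.9}
$$

*Step 3: the lower bound.* Let $g$ be admissible, and put
$$
\Phi=2\operatorname{Re}(e^{\mathrm im\theta}D_-)=2\sum_{k\geq0}b_k^-\cos(m+k)\theta .
$$
Since $|a_{m+k}/a_m|\le(C/m)^k$, the bounds on the $b_k^-$ give
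$$
\int_0^\pi g\Phi\,d\theta=2\pi\sum_{k\ge0}b_k^-a_{m+k}\sim2\pi a_m. \tag{4.10}
$$
Take a second cutoff $\chi_0$ of the same kind, equal to $0$ for $d\le\epsilon$ and to $1$ for $d\ge2\epsilon$. By (3.3), $|g|\le C\mathcal N(g)$ on $\Sigma$. Hence, by (4.7), replacing $\Phi$ by $\chi_0\Phi$ changes the integral by $o(\mathcal N(g)/S_m)$.

Consider one component of $[0,\pi]\setminus Z$. Its image lies in some $\Sigma_j$ with $l_j=l$, so $g,\dots,g^{(l-1)}$ are $O(\mathcal N(g))$ there by (3.3). For a smooth $E$ compactly supported in the component, put $E_*=\sum_{k<k_0}(\mathrm i/m)^k\partial_\theta^kE$. Integration by parts gives
$$
\int g\,e^{\mathrm im\theta}E\,d\theta=\int g'\,e^{\mathrm im\theta}\frac{hE_*}{\mathrm im}\,d\theta+\Big(\frac{\mathrm i}m\Big)^{k_0}\int g\,e^{\mathrm im\theta}\partial_\theta^{k_0}E\,d\theta .
$$
Apply this identity $l$ times, starting from $E=\chi_0D_-$. Each $\theta$-derivative of an amplitude costs at most a factor $Cm^{2/3}$, by (4.8) and because $h\ge c\epsilon$ on its support. For a large fixed $k_0$, all remainders are therefore $o(\mathcal N(g)/S_m)$.

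Treating the conjugate amplitude in the same way and summing over the components, we obtain
$$
\int_0^\pi g\Phi\,d\theta=\int_{d\ge\epsilon}g^{(l)}\Big(\frac hm\Big)^l|D_-|\Big(2\chi_0\cos\big(\vartheta_--\tfrac{l\pi}2\big)+O(m^{-1/3})\Big)d\theta+o\Big(\frac{\mathcal N(g)}{S_m}\Big).
$$
A change of variables gives $\int_0^\pi|g^{(l)}|^2\rho h\,d\theta\le\mathcal N(g)^2$. By the Cauchy–Schwarz inequality, (4.7) and (4.9), the right side above has modulus at most $(\sqrt{2\pi}+o(1))\mathcal N(g)/S_m$. Comparison with (4.10) proves the lower bound in (4.5).

*Step 4: the upper bound.* Consider
$$
G_m=2\sum_{k<m}b_k^+\cos(m-k)\theta,
$$
a polynomial of degree $m$ in $x$. By (4.8), $|b_k^+|\le C_im^C(m^{2/3}/k)^i$ for all $i,k\geq1$. Thus $G_m-2\operatorname{Re}(e^{-\mathrm im\theta}D_+)$ and each of its $\theta$-derivatives decay faster than any power of $m$. For $d\ge\epsilon$ and $k\le\bar\sigma$, it follows that
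$$
G_m^{(k)}=(m/h)^k|D_+|\Big(2\cos\big(\vartheta_++\tfrac{k\pi}2\big)+O(m^{-1/3})\Big).
$$
In this region, the indices with $l_j=l$ contribute at most $(2\pi+o(1))S_m^2$ to $\mathcal N(G_m)^2$, by (4.7) and (4.9). Those with $l_j<l$ contribute $O(S_m^2/m)$, because $\rho_j\le Cm$. Those with $l_j>l$ have $\rho_j=0$.

The region $d\le\epsilon$ consists of $x$-intervals of length at least $c/m$, on which $G_m=O(m^{-B}S_m)$. Markov's inequality gives $G_m^{(k)}=O(m^{3k-B}S_m)=o(S_m)$ there for $k\le\bar\sigma$. One of these intervals contains $0$. Subtracting from $G_m$ its Taylor polynomial at $0$ of degree less than $\bar\sigma$ therefore gives a polynomial $\hat G_m$ with
$$
\mathcal N(\hat G_m)\le(\sqrt{2\pi}+o(1))S_m .
$$

Fix $k_1>2\bar\sigma$. Choose numbers $\mu_k$ so that $\sum_{k=0}^{k_1}\mu_k\hat G_{m+k}$ has the same Chebyshev coefficients as $e^{\zeta x}$ in degrees $m,\dots,m+k_1$. The system is unit triangular, with entries bounded by powers of $\log m$. Hence $\mu_0\sim a_m$ and $\mu_k=O(m^{-k}|a_m|)$.

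Add the tail of (4.1) beyond degree $m+k_1$, minus its Taylor polynomial at $0$ of degree less than $\bar\sigma$. This addition has $C^{\bar\sigma}(\Sigma)$ norm $o(|a_m|)$, and the resulting function $g$ is admissible. Since $S_{m+k}\sim S_m\to\infty$, we get $\mathcal N(g)\le(\sqrt{2\pi}+o(1))S_m|a_m|$. This proves (4.5), and hence (ii).

*Step 5: the oscillatory limit.* Put $\rho_*=\sum_{\sigma_j=0}\rho_j$. By (i), it suffices to study $\min_{\deg p<n}\|e^{\mathrm i\omega x}-p\|_\circ$.

Let $\chi\in C^\infty(\Sigma)$, $0\le\chi\le1$, be supported in $\{h<\nu\}$. For $k\ge n$, the phases $\omega x\pm k\theta$ have $\theta$-derivatives of modulus at least $ck$ on its support. Repeated integration by parts shows that the Chebyshev truncation $p$ of $\chi e^{\mathrm i\omega x}$ has uniform error $o(1)$.

Add $(1-\chi(0))q$ to $p$, where $q=(1-x^2/(2\tau)^2)^i$ with $i$ fixed. This makes the error at $0$ tend to zero, which removes the contribution of an eigencurve that vanishes identically. The other terms of $\|q\|_\circ$ tend to zero as $i\to\infty$. Also, $J^k((1-\chi)e^{\mathrm i\omega x})\to0$ uniformly for $k\ge1$. Hence
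$$
\limsup e_n(\mathrm i\omega)^2\le\int(1-\chi)^2\rho_*\,dx .
$$
Letting $\chi$ increase to the indicator of $\{h<\nu\}$ gives the upper bound.

Conversely, the minimizers $p$ are bounded in $\|\cdot\|_\circ$. By (3.3) and Markov's inequality, their Chebyshev coefficients are $O(n^{2\bar\sigma})$. If $\chi\in C_c^\infty(\{h>\nu\})$ and $k<n$, the same phases have derivatives of modulus at least $c|\omega|$ on the support of $\chi$. Therefore $\int\chi e^{-\mathrm i\omega x}p\,dx\to0$.

Since $\rho_*$ is smooth off a finite set, the bounded sequence $e^{-\mathrm i\omega x}p$ tends weakly to zero in $L_2(\{h>\nu\},\rho_*dx)$. Thus
$$
\liminf\int_{\{h>\nu\}}|1-e^{-\mathrm i\omega x}p|^2\rho_*\,dx\ge\int_{\{h>\nu\}}\rho_*\,dx,
$$
which proves (iii). ∎

### 4.3. Proof of Theorem 2.3

We show that each crossing costs only a power of $r$ in the growth of $\tilde u_r$. The corresponding fact for unitary evolution is familiar from adiabatic theory [5].

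Choose phases so that $\tilde q_k^H\tilde q_k'=0$, and let $\tilde Q=[\tilde q_1,\dots,\tilde q_N]$. The function $y(t)=\exp(-r\int_a^t\tilde\lambda_{\max})\,\tilde Q^H\tilde u_r$ satisfies
$$
y_k'=-r\Delta_ky_k+(\Omega y)_k,\qquad \Delta_k=\tilde\lambda_{\max}-\tilde\lambda_k\ge0,\qquad \Omega=-\tilde Q^H\tilde Q' .
$$
The matrix $\Omega$ is skew-Hermitian with zero diagonal, so $|y|$ is nonincreasing. By (2.1), it suffices to prove that $|y(b)|\ge r^{-C}$ for large $r$.

Call $t_*$ *good* if $\tilde\lambda_{\max}(t_*)=\tilde\lambda_i(t_*)$ is simple and, for large $r$,
$$
|y(t_*)|\ge r^{-C},\qquad |y_i(t_*)|\ge c|y(t_*)|.
$$
The time $a$ is good. Given a good $t_*$, rescale so that $|y(t_*)|=1$. Let $t_0$ be the next time at which the leading curve changes, or $b$ if there is none.

For $k\ne i$, we have $\Delta_k>0$ almost everywhere on $[t_*,t_0]$. Variation of constants gives $y_k(t)\to0$ for $t_*<t\le t_0$. By dominated convergence, $y_i(t)=y_i(t_*)+o(1)$ uniformly on $[t_*,t_0]$. If $t_0=b$, we are done.

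Otherwise, let $\tilde\lambda_j$ be the new leading curve and set $\psi(t)=\int_{t_0}^t(\tilde\lambda_j-\tilde\lambda_i)$. This analytic function has a strict minimum at $t_0$. Choose a small $\varepsilon$ so that, for $|t-t_0|\le2\varepsilon$, the function $\psi$ is convex, and the two curves meet only at $t_0$ and stay strictly above all others. Then $y_j(t_0-\varepsilon)=O(1/r)$, and $y_k=O(1/r)$ on $[t_0-\varepsilon,t_0+\varepsilon]$ for $k\ne i,j$. Put
$$
\eta=\int_{t_0-\varepsilon}^{t_0+\varepsilon}e^{-r\psi},\qquad \mu=\max_{[t_0,t_0+\varepsilon]}|y_j| .
$$
We have $\eta\to0$ and $\eta\ge cr^{-1/2}$.

For $t_0\le s\le t\le t_0+\varepsilon$, convexity gives $\psi(t)-\psi(s)\ge\psi(t_0+t-s)$. Variation of constants therefore yields, for $t\in[t_0,t_0+\varepsilon]$, first
$$
y_i(t)=e^{-r\psi(t)}y_i(t_0)+O\big(\eta(\mu+1/r)\big),
$$
and then
$$
y_j(t)=y_i(t_*)\int_{t_0-\varepsilon}^t\Omega_{ji}(s)e^{-r\psi(s)}ds+o(\eta)+O(\eta\mu).
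$$
Thus $\mu=O(\eta)$ and
$$
y_j(t_0+\varepsilon)=\eta\big(\Omega_{ji}(t_0)y_i(t_*)+o(1)\big),
$$
while the other components are $o(\eta)$ at that time. Since $\Omega_{ji}(t_0)\ne0$, the time $t_0+\varepsilon$ is good.

The leading curve changes finitely often, so induction gives $|y(b)|\ge r^{-C}$. Replacing $\tilde A$ by $-\tilde A$ gives the statement about $\alpha$. ∎

## 5. Conclusion

For every nontrivial problem with a bounded Hermitian coefficient, one interval fixes the rate of the best ⋆-polynomial approximation and of GMRES. For separated analytic eigencurves, the problem is asymptotically a scalar one. The ranges of the primitives of the active eigencurves give the rate, their orders give the power of $n$, and a Szegő integral gives the constant.

These results are asymptotic for fixed $\tilde A$ and $\tilde v$, and they concern the undiscretized system in exact arithmetic. At crossings we have identified only the rate, and only under the assumptions of Theorem 2.3. Finding the algebraic factor in that case, and a counterpart of $\Sigma$ for non-Hermitian coefficients, remain open problems.

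## References

[1] B. Beckermann and A. B. J. Kuijlaars, *Superlinear convergence of conjugate gradients*, SIAM J. Numer. Anal., 39 (2001), pp. 300–329.

[2] G. D. Birkhoff and R. E. Langer, *The boundary problems and developments associated with a system of ordinary linear differential equations of the first order*, Proc. Amer. Acad. Arts Sci., 58 (1923), pp. 51–128.

[3] P.-L. Giscard, K. Lui, S. J. Thwaite, and D. Jaksch, *An exact formulation of the time-ordered exponential using path-sums*, J. Math. Phys., 56 (2015), 053503.

[4] P.-L. Giscard and S. Pozza, *A Lanczos-like method for non-autonomous linear ordinary differential equations*, Boll. Unione Mat. Ital., 16 (2023), pp. 81–102.

[5] G. A. Hagedorn, *Adiabatic expansions near eigenvalue crossings*, Ann. Physics, 196 (1989), pp. 278–295.

[6] M. Hochbruck and C. Lubich, *On Krylov subspace approximations to the matrix exponential operator*, SIAM J. Numer. Anal., 34 (1997), pp. 1911–1925.

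[7] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed., Springer, Berlin, 1976.

[8] B. Ya. Levin, *Lectures on Entire Functions*, Amer. Math. Soc., Providence, 1996.

[9] C. Lubich, *Chebyshev acceleration of Picard–Lindelöf iteration*, BIT, 32 (1992), pp. 535–538.

[10] A. A. Lunyov and M. M. Malamud, *On transformation operators and Riesz basis property of root vectors system for $n\times n$ Dirac type operators. Application to the Timoshenko beam model*, arXiv:2112.07248, 2021.

[11] A. Martínez-Finkelshtein, *Bernstein–Szegő's theorem for Sobolev orthogonal polynomials*, Constr. Approx., 16 (2000), pp. 73–84.

[12] S. Mizohata, *Analyticity of the fundamental solutions of hyperbolic systems*, J. Math. Kyoto Univ., 1 (1962), pp. 327–355.

[13] O. Nevanlinna, *Linear acceleration of Picard–Lindelöf iteration*, Numer. Math., 57 (1990), pp. 147–156.

[14] O. Nevanlinna, *Convergence of Iterations for Linear Equations*, Birkhäuser, Basel, 1993.

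[15] S. Pozza, *Best polynomial approximation for non-autonomous linear ODEs in the ⋆-product framework*, arXiv:2404.19645, 2024.

[16] S. Pozza and N. Van Buggenhout, *A new Legendre polynomial-based approach for non-autonomous linear ODEs*, arXiv:2303.11284, 2023.

[17] S. Pozza and S. Zahid, *Computing the action of a matrix exponential on an interval via the ⋆-product approach*, arXiv:2602.17516, 2026.

[18] E. A. Rakhmanov, *Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable*, Sb. Math., 187 (1996), pp. 1213–1228.

[19] M. Ryckebusch, *A Fréchet-Lie group on distributions*, arXiv:2307.09037, 2023.

[20] G. Szegő, *Orthogonal Polynomials*, 4th ed., Amer. Math. Soc., Providence, 1975.
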